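# A short proof of the countable representation theorems for partially exchangeable finite-valued variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two countable representation theorems of De Bock, Van Camp, Diniz and de Cooman. These concern finitely many countable sequences of finite-valued variables that are partially exchangeable, modelled by a coherent set of desirable gambles or a coherent lower prevision on the gambles of finite structure. Both theorems follow from a single resampling estimate. The estimate is kept inside a fixed finite-dimensional space, which allows it to yield the exact statement that desirability requires. The proof uses no finite representation theorem, no linear independence of Bernstein polynomials and no positivity theorem for polynomials.

*Keywords:* Partial exchangeability; Sets of desirable gambles; Lower previsions; de Finetti's representation theorem; Resampling

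## 1. Introduction

The aim of this paper is to simplify the proof of the main results of De Bock et al. [1, Theorems 22 and 23]. The setting is de Finetti's partial exchangeability [2]: variables come in finitely many types, and a subject is indifferent to reordering variables of the same type. Suppose that each type has countably many variables and finitely many possible values, and that only gambles depending on finitely many variables are considered. The results then say that a coherent partially exchangeable model amounts to a unique model for the polynomials on a product of simplices. This holds both for sets of desirable gambles and for lower previsions.

The existing proofs in this framework first represent finite sequences by count vectors. They then convert count vectors to polynomials by means of the Bernstein basis, and finally show that the representations for different lengths fit together. For a single type, this was done by de Cooman, Quaeghebeur and Miranda [3] for lower previsions, and by de Cooman and Quaeghebeur [4] for sets of desirable gambles. Van Camp and de Cooman [5] recast the construction in terms of quotients by the indifferent gambles; their proof also passes through count vectors and the Bernstein basis. For lower previsions, a further result on polynomials is needed. Ref. [1] invokes Pólya's theorem [6]. Ref. [3], which has the shortest earlier argument known to us, invokes a degree elevation formula and the convergence of the smallest Bernstein coefficient to the minimum of the polynomial.

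We replace these steps by one estimate, Proposition 2. Its starting point is classical: sampling with replacement from a large urn rarely draws the same ball twice. This is the argument of Freedman [7] and of Diaconis and Freedman [8]; see Heath and Sudderth [9] for a related proof, and Levin and Chandrasekaran [10] for a recent treatment using random maps between finite sets. Taken alone, that argument gives an approximation. This is not enough for desirability, which arbitrarily small changes to a gamble can destroy. Our additional step is to permute *every* sample, including those with repetitions, back onto the original variables. The approximation then takes place in one finite-dimensional space, where linear subspaces are closed, and an exact conclusion follows. We have not seen this step used for these theorems before. The theorems themselves, the multinomial operator and the idea of factoring out indifference are due to the authors of Refs. [1,3–5].

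Sections 2 and 3 fix the definitions. Section 4 presents the resampling estimate and the two theorems, and Section 5 compares the argument with its predecessors. All proofs are in Appendix A, and none of them relies on a cited result.

## 2. Sets of desirable gambles and lower previsions

A *gamble* is a bounded real-valued function on a non-empty set. We write $f>0$ when $f$ is non-negative and not identically zero. Let $\mathcal K$ be a linear space of gambles that contains the constants. We use the coherence notions of Ref. [1]; see Walley [11] for their motivation.

**Definition 1** *(Coherent sets of desirable gambles).* A set $\mathcal D\subseteq\mathcal K$ is *coherent* relative to $\mathcal K$ if, for all $f,f'\in\mathcal K$ and all real $\lambda>0$:

- D1. $0\notin\mathcal D$;
- D2. $f>0$ implies $f\in\mathcal D$;
- D3. $f\in\mathcal D$ implies $\lambda f\in\mathcal D$;
- D4. $f,f'\in\mathcal D$ implies $f+f'\in\mathcal D$.

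**Definition 2** *(Coherent lower previsions).* A lower prevision $\underline P\colon\mathcal K\to\mathbb R$ is *coherent* if, for all $f,f'\in\mathcal K$ and all real $\lambda>0$:

- P1. $\underline P(f)\ge\inf f$;
- P2. $\underline P(\lambda f)=\lambda\underline P(f)$;
- P3. $\underline P(f+f')\ge\underline P(f)+\underline P(f')$.

Note that P2 forces $\underline P(0)=0$.

## 3. Modelling countable sequences of variables

### 3.1. Gambles of finite structure

Let $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $G=\{1,\dots,g\}$. For every *index* $(i,j)\in G\times\mathbb N$, we have a variable $X_{ij}$ with values in a finite non-empty set $\mathcal X_i$. We call $i$ the *type* of the index. The possibility space is $\Omega:=\prod_{(i,j)\in G\times\mathbb N}\mathcal X_i$.

The letter $J$ always denotes a finite set of indices, and $n(J)\in\mathbb N_0^G$ lists how many it has of each type. For $n\in\mathbb N_0^G$, we put $N(n):=\{(i,j)\colon j\le n_i\}$. Every $J$ is included in some $N(n)$.

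Let $\mathcal G_J$ be the finite-dimensional space of gambles on $\Omega$ that depend only on the coordinates in $J$. We identify them with functions on $\mathcal X_J:=\prod_{(i,j)\in J}\mathcal X_i$. The indicators $\mathbb I_y$ of the outcomes $y\in\mathcal X_J$ span $\mathcal G_J$. The *gambles of finite structure* form the linear space $\overline{\mathcal G}:=\bigcup_J\mathcal G_J$. The *marginals* of a set $\mathcal D\subseteq\overline{\mathcal G}$ are the sets $\mathcal D_J:=\mathcal D\cap\mathcal G_J$, and those of a lower prevision $\underline P$ on $\overline{\mathcal G}$ are its restrictions $\underline P_J$ to $\mathcal G_J$.

### 3.2. Defining partial exchangeability

By a *permutation* we mean a type-preserving bijection of $G\times\mathbb N$ that moves finitely many indices. For $f\in\mathcal G_J$ and any type-preserving map $\sigma$ from a set including $J$ into $G\times\mathbb N$, let
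$$f_\sigma(x):=f\big((x_{\sigma(c)})_{c\in J}\big)\quad\text{for all }x\in\Omega .$$
The map $\sigma$ need not be injective. For any permutation $\pi$, we have $(f_\sigma)_\pi=f_{\pi\circ\sigma}$. The space of *indifferent gambles* is
$$\mathcal I:=\operatorname{span}\{f-f_\pi\colon f\in\overline{\mathcal G},\ \pi\text{ a permutation}\}.$$
This is the set $\mathcal I^{par}_{G(\mathbb N)}$ of Ref. [1], because any finite number of gambles and permutations involve only the indices in a single $J$.

**Definition 3** *(Partial exchangeability).* A coherent set $\mathcal D\subseteq\overline{\mathcal G}$ is *partially exchangeable* if $\mathcal D+\mathcal I\subseteq\mathcal D$. A coherent lower prevision $\underline P$ on $\overline{\mathcal G}$ is *partially exchangeable* if $\underline P(u)\ge0$ for all $u\in\mathcal I$.

Since $\underline P(u)+\underline P(-u)\le\underline P(0)=0$, the latter condition is the same as $\underline P(u)=\underline P(-u)=0$ for all $u\in\mathcal I$.

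## 4. Countable partially exchangeable sequences

### 4.1. Polynomial gambles

Let $\Sigma_G$ be the set of all $\theta=(\theta_i)_{i\in G}$, where $\theta_i=(\theta_{iz})_{z\in\mathcal X_i}$ is a probability mass function on $\mathcal X_i$. Let $\mathcal V$ consist of the restrictions to $\Sigma_G$ of real polynomials in the $\theta_{iz}$. The subspace $\mathcal V^n$ consists of the restrictions of polynomials whose degree in $\theta_i$ is at most $n_i$ for every $i$.

For $y\in\mathcal X_J$, the *count vector* $T(y)$ has as its $(i,z)$-component the number of indices $(i,j)\in J$ with $y_{ij}=z$. We write $T_n$ for this map on $\mathcal X_{N(n)}$, and $\mathcal N^n$ for its range, which consists of all $m$ with components in $\mathbb N_0$ and $\sum_z m_{iz}=n_i$ for every $i$. For $m\in\mathcal N^n$, the *Bernstein gamble* $B_m$ is given by
$$B_m(\theta):=\nu(m)\,\theta^m,\qquad \theta^m:=\prod_{i,z}\theta_{iz}^{m_{iz}},\qquad \nu(m):=|T_n^{-1}(m)|=\prod_{i}\frac{n_i!}{\prod_z m_{iz}!}.$$

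**Definition 4** *(Bernstein coherence).* A set $\mathcal H\subseteq\mathcal V$ is *Bernstein coherent* if:

- B1. $0\notin\mathcal H$;
- B2. $B_m\in\mathcal H$ for all $n$ and all $m\in\mathcal N^n$;
- B3. $h\in\mathcal H$ and $\lambda>0$ imply $\lambda h\in\mathcal H$;
- B4. $h,h'\in\mathcal H$ implies $h+h'\in\mathcal H$.

One may restrict $n$ to $\mathbb N^G$ here and in Theorems 4 and 5 without changing the proofs.

For $f\in\mathcal G_J$, define
$$\operatorname{Mn}(f)(\theta):=\sum_{y\in\mathcal X_J}f(y)\,\theta^{T(y)}.\tag{1}$$
This is the expectation of $f$ when the variables are independent and those of type $i$ have mass function $\theta_i$. The following properties can be read off from the formula.

**Proposition 1.** *Eq. (1) does not depend on the choice of $J$ and defines a linear map $\operatorname{Mn}\colon\overline{\mathcal G}\to\mathcal V$. Moreover:*

1. *$\operatorname{Mn}(f)\ge\min f$ for all $f\in\overline{\mathcal G}$, and $\operatorname{Mn}$ vanishes on $\mathcal I$;*
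2. *$\operatorname{Mn}(\mathcal G_J)\subseteq\mathcal V^{n(J)}$, with equality for $J=N(n)$, so $\operatorname{Mn}$ is onto;*
3. *$\operatorname{Mn}(\mathbb I_y)$ is a positive multiple of $B_{T(y)}$;*
4. *$\operatorname{Mn}(b\circ T_n)=\sum_{m\in\mathcal N^n}b(m)B_m$ for all $b\colon\mathcal N^n\to\mathbb R$, and every $h\in\mathcal V^n$ has this form.*

### 4.2. Resampling

For $k\in\mathbb N$ and $x\in\Omega$, let $\varphi_k(x)\in\Sigma_G$ collect the relative frequencies among the first $k$ outcomes of each type:
$$\varphi_k(x)_{iz}:=\tfrac1k\,|\{j\le k\colon x_{ij}=z\}|.$$
For any $h\in\mathcal V$, the gamble $h\circ\varphi_k$ has finite structure. The next result says that, up to indifference, a gamble is the limit of its own polynomial evaluated at these frequencies.

**Proposition 2** *(Resampling).* *For every $f\in\mathcal G_J$ and $k\in\mathbb N$, there is a gamble $f_k$ in the same space $\mathcal G_J$ such that*
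$$f_k-\operatorname{Mn}(f)\circ\varphi_k\in\mathcal I\qquad\text{and}\qquad\max|f-f_k|\le\frac{|J|^2}{k}\max|f|.$$

**Example.** Take two types with values in $\{0,1\}$, and let $f(x)=x_{11}(1-x_{12})x_{21}$. Then $\operatorname{Mn}(f)\circ\varphi_k=\bar x_1(1-\bar x_1)\bar x_2$, where $\bar x_i$ is the mean of the first $k$ outcomes of type $i$. Expanding gives the average of the $k^3$ gambles $x_{1a}(1-x_{1b})x_{2c}$ with $a,b,c\le k$. These vanish if $a=b$, and are permuted copies of $f$ otherwise. We can therefore take $f_k=(1-1/k)f$. $\square$

Proposition 2 has two immediate consequences, one for each kind of model.

**Proposition 3.**

1. *The kernel of $\operatorname{Mn}$ is $\mathcal I$.*
2. *If $\underline P$ is a coherent and partially exchangeable lower prevision on $\overline{\mathcal G}$, then $\underline P(f)\ge\inf\operatorname{Mn}(f)$ for all $f\in\overline{\mathcal G}$.*

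### 4.3. Representation theorems

We can now state Theorems 22 and 23 of Ref. [1], in the setting of Section 3. We write $\operatorname{Mn}_J$ for the restriction of $\operatorname{Mn}$ to $\mathcal G_J$.

**Theorem 4** *(Representation of sets of desirable gambles).* *For any $\mathcal D\subseteq\overline{\mathcal G}$, the following are equivalent:*

1. *$\mathcal D$ is coherent relative to $\overline{\mathcal G}$ and partially exchangeable;*
2. *some Bernstein coherent $\mathcal H\subseteq\mathcal V$ satisfies*
$$\mathcal D_J=\operatorname{Mn}_J^{-1}\big(\mathcal H\cap\mathcal V^{n(J)}\big)\quad\text{for all }J.\tag{2}$$

*Such an $\mathcal H$ is unique, and equals $\bigcup_n\operatorname{Mn}(\mathcal D_{N(n)})$.*

**Theorem 5** *(Representation of lower previsions).* *For any $\underline P\colon\overline{\mathcal G}\to\mathbb R$, the following are equivalent:*

1. *$\underline P$ is coherent and partially exchangeable;*
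2. *some coherent lower prevision $\underline R$ on $\mathcal V$ satisfies*
$$\underline P_J=\underline R\circ\operatorname{Mn}_J\quad\text{for all }J.\tag{3}$$

*Such an $\underline R$ is unique. For all $n$ and $h\in\mathcal V^n$, it is given by*
$$\underline R(h)=\underline P_{N(n)}(b\circ T_n),\tag{4}$$
*where $b$ is any function on $\mathcal N^n$ with $h=\sum_m b(m)B_m$.*

A function $b$ of this kind exists by Proposition 1(4). Ref. [1] shows that it is unique and calls it $b_h^{n_G}$. We prove Eq. (4) for every such $b$, so we do not need its uniqueness.

## 5. Conclusions

Both countable representation theorems reduce to Proposition 3, whose two parts follow from the same average over maps between indices. The first part takes the place of the finite representation theorems, the Bernstein basis theorem and the comparison of different sequence lengths. The second takes the place of Pólya's theorem in Ref. [1], and of degree elevation and the convergence of Bernstein coefficients in Ref. [3]. Neither of our two theorems is used to prove the other, and several types require no more work than one. The representation theorems for finite sequences in Ref. [1] are separate statements, which we neither use nor reprove.

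The positivity result that Ref. [1] draws from Pólya's theorem can in fact be recovered from Proposition 2. If $h=\operatorname{Mn}(f)$ and $\inf h>0$, then $f-f_k+h\circ\varphi_k$ is positive for large $k$, and $\operatorname{Mn}$ maps it to $h$. By Proposition 1(3), $h$ is therefore a positive linear combination of Bernstein gambles.

## Appendix A. Proofs

**Proof of Proposition 1.** Adding an unused index of type $i$ to $J$ multiplies the sum in Eq. (1) by $\sum_z\theta_{iz}=1$. Any two choices of $J$ therefore give the same value as their union. Linearity and $\operatorname{Mn}(f)\ge\min f$ hold because Eq. (1) is an expectation. Given $f$ and a permutation $\pi$, enlarge $J$ to contain all indices that $\pi$ moves. Then $\pi$ permutes $\mathcal X_J$ and preserves $T$, so $\operatorname{Mn}(f_\pi)=\operatorname{Mn}(f)$. This proves (1).

Next, $\operatorname{Mn}(\mathbb I_y)(\theta)=\theta^{T(y)}$, which gives (3) and the inclusion in (2). Every monomial with degrees at most $n$ equals $\theta^{T(y)}$ for some $J\subseteq N(n)$ and $y\in\mathcal X_J$, which gives the equality in (2). Grouping the terms of Eq. (1) by count vector gives the formula in (4). By (2) and (3), the $B_m$ with $m\in\mathcal N^n$ span $\mathcal V^n$. $\square$

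**Proof of Proposition 2.** Let $S$ be the finite set of all type-preserving maps $\sigma\colon J\to G\times\{1,\dots,k\}$. Fix $x\in\Omega$ and draw $\sigma$ uniformly from $S$. The values $x_{\sigma(c)}$, $c\in J$, are then independent, with mass function $\varphi_k(x)_i$ when $c$ has type $i$. Hence
$$\operatorname{Mn}(f)\circ\varphi_k=\frac1{|S|}\sum_{\sigma\in S}f_\sigma.\tag{A.1}$$

For each $\sigma\in S$, the set $\sigma(J)$ has at most as many indices of each type as $J$. So there is a type-preserving injection $\sigma(J)\to J$, and we choose it to be $\sigma^{-1}$ when $\sigma$ is injective. Extend it, type by type, to a bijection of the finite set $J\cup\sigma(J)$, and then by the identity to a permutation $\pi_\sigma$. The gamble $f_{\pi_\sigma\circ\sigma}=(f_\sigma)_{\pi_\sigma}$ belongs to $\mathcal G_J$, differs from $f_\sigma$ by an element of $\mathcal I$, and equals $f$ when $\sigma$ is injective. Put
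$$f_k:=\frac1{|S|}\sum_{\sigma\in S}f_{\pi_\sigma\circ\sigma}\in\mathcal G_J .$$
By Eq. (A.1), $f_k-\operatorname{Mn}(f)\circ\varphi_k\in\mathcal I$.

Two distinct indices have the same image under $\sigma$ with probability at most $1/k$. The proportion of non-injective maps in $S$ is therefore at most $|J|^2/(2k)$. Only their terms can differ from $f$, and each does so by at most $2\max|f|$. This gives the bound. $\square$

**Proof of Proposition 3.** Let $f\in\mathcal G_J$ and $h:=\operatorname{Mn}(f)$, and take $f_k$ from Proposition 2, so that $f_k\to f$ uniformly.

(1) If $h=0$, then every $f_k$ lies in $\mathcal I\cap\mathcal G_J$. This is a linear subspace of the finite-dimensional space $\mathcal G_J$, so it is closed, and $f\in\mathcal I$. The converse is in Proposition 1(1).

(2) By P3, P1 and partial exchangeability,
$$\underline P(f)\ge\underline P(f-f_k)+\underline P(f_k-h\circ\varphi_k)+\underline P(h\circ\varphi_k)\ge\min(f-f_k)+0+\inf h .$$
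Now let $k\to\infty$. $\square$

**Proof of Theorem 4.** Since $\operatorname{Mn}(\mathcal G_J)\subseteq\mathcal V^{n(J)}$ and the spaces $\mathcal G_J$ cover $\overline{\mathcal G}$, Eq. (2) says exactly that $\mathcal D=\operatorname{Mn}^{-1}(\mathcal H)$. As $\operatorname{Mn}$ is onto, this forces $\mathcal H=\operatorname{Mn}(\mathcal D)=\bigcup_n\operatorname{Mn}(\mathcal D_{N(n)})$.

A set is a preimage under a linear map if and only if it is stable under adding elements of the kernel. By Proposition 3(1), $\mathcal D$ therefore has the form $\operatorname{Mn}^{-1}(\mathcal H)$ if and only if $\mathcal D+\mathcal I\subseteq\mathcal D$.

It remains to check that $\mathcal D=\operatorname{Mn}^{-1}(\mathcal H)$ is coherent if and only if $\mathcal H$ is Bernstein coherent. Because $\operatorname{Mn}$ is linear and onto, D1, D3 and D4 are equivalent to B1, B3 and B4, respectively. Suppose that these hold. The gambles $f>0$ in $\overline{\mathcal G}$ are precisely the non-empty positive linear combinations of indicators $\mathbb I_y$, with $y\in\mathcal X_{N(n)}$ for some $n$. So D2 holds if and only if $\mathcal D$ contains all these indicators. By Proposition 1(3) and B3, this is equivalent to B2. $\square$

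**Proof of Theorem 5.** Eq. (3) says that $\underline P=\underline R\circ\operatorname{Mn}$.

Suppose that this holds with $\underline R$ coherent. Then $\underline P$ inherits P2 and P3 by linearity of $\operatorname{Mn}$. By Proposition 1(1), $\underline P(f)\ge\inf\operatorname{Mn}(f)\ge\min f$ for all $f\in\overline{\mathcal G}$, and $\underline P(u)=\underline R(0)=0$ for all $u\in\mathcal I$. So $\underline P$ is coherent and partially exchangeable.

Conversely, let $\underline P$ be coherent and partially exchangeable. If $\operatorname{Mn}(f)=\operatorname{Mn}(f')$, then P3 and Proposition 3(2) give
$$\underline P(f)\ge\underline P(f')+\underline P(f-f')\ge\underline P(f'),$$
and equality follows by symmetry. Since $\operatorname{Mn}$ is onto, there is thus exactly one $\underline R\colon\mathcal V\to\mathbb R$ with $\underline P=\underline R\circ\operatorname{Mn}$. It inherits P2 and P3 by linearity, and it satisfies P1 by Proposition 3(2).

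Finally, if $h=\sum_m b(m)B_m$, then $h=\operatorname{Mn}(b\circ T_n)$ by Proposition 1(4), which gives Eq. (4). $\square$
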